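\documentclass[reprint,amsmath,amssymb,prl]{revtex4-2}
\usepackage{amsthm,bm}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\thv}{\bm{\theta}}
\newcommand{\id}{\openone}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{suplemma}{Supplemental Lemma}

\begin{document}

\title{Training a Matchgate Circuit on Quantum Data Beyond the Reach of Classical Shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is widely suspected that a variational model without barren plateaus never needs a quantum-classical feedback loop: one could measure the input state first and then train a classical surrogate. We show that this fails for parametrized matchgate circuits whose input is an unknown state supplied as copies. Our observable is the total magnetization of $n$ qubits. Our input is a mixed state with one polarized spin, scrambled by an unknown free-fermion evolution. We prove that gradient ascent with added Gaussian noise, on a polynomial-depth circuit with uniformly random initial angles, approaches the global optimum using polynomially many shots. In contrast, any protocol that fixes its measurements in advance, and measures a bounded number of copies at a time, needs $2^{\Omega(n)}$ copies to reach a constant fraction of the optimum. For single-copy measurements we determine the trade-off between copies and rounds of feedback, up to constants in the exponent, and find that polynomial cost requires $\Omega(n)$ rounds. The separation concerns sample complexity and uses no computational assumption. It arises because the magnetization has a component in every odd Majorana module, and training climbs through these modules from polynomial to exponential dimension.
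\end{abstract}

\maketitle

\textit{Introduction.} Progress in avoiding Barren Plateaus (BPs)~\cite{mcclean} has left variational quantum computing with an awkward question: \textit{If a model can be trained, does the training need a quantum computer?} The Lie algebraic theory of Refs.~\cite{ragone,fontana} traces large loss variances to small operator spaces that the circuit preserves. Diaz \textit{et al.}~\cite{diaz} extended this theory, for matchgate circuits, to all states and observables. They noticed that the small modules responsible for the variance are the ones that a classical computer can track~\cite{goh}, and they asked whether trainability implies simulability.

Ref.~\cite{cerezo} developed this question into a general proposal. A quantum device first collects data on the input state, such as classical shadows~\cite{huang,zhao,wan}, and all the training then runs on a classical surrogate. The proposal is supported by simulation guarantees at random parameters~\cite{angrisani}, and its cost has been analyzed for matchgates~\cite{chang}. Its authors point out that an optimizer might leave the region where the surrogate is accurate. Models that are trainable yet classically hard have been built by inserting a hard computation into the circuit, under complexity assumptions~\cite{cerezo,gilfuster}. Separately, tailored learning tasks are known in which measuring first, or measuring non-adaptively, is exponentially costly~\cite{gyurik,cgz,goldar}. To our knowledge, it has remained open whether ordinary gradient training of a standard ansatz with a small Lie algebra can achieve something that no such surrogate can.

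In this work, we prove that it can, within the setting of Ref.~\cite{diaz}. We start from the observation made there that the single-qubit operator $X_j$ is a product of $2j-1$ Majorana operators. Measured alone, an $X_j$ in the middle of the chain leads to a BP. We show that the sum of all the $X_j$ behaves very differently, since optimizing each term exposes the next one. This gives a polynomial-time guarantee of convergence to the global optimum, which is much stronger than the absence of a BP. The same structure hides almost all terms from measurements chosen in advance. The mechanism is a relative of the staircase property of classical learning theory~\cite{abbe}, and of the hierarchical states of Ref.~\cite{goldar}.

\textit{Background.} We consider the loss
\begin{equation}
\ell_{\thv}(\rho,O)=\Tr[U(\thv)\rho U^\dagger(\thv)O]\,,
\end{equation}
which by convention we maximize. The circuit has $L$ layers. Each layer applies the gates $e^{-i\theta X_jX_{j+1}/2}$ and then the gates $e^{-i\theta Z_j/2}$, and every gate has its own angle. These gates generate the matchgate group $G$, with Lie algebra $\mathfrak{so}(2n)$.

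The Majorana operators are $c_{2j-1}=Z_1\cdots Z_{j-1}X_j$ and $c_{2j}=Z_1\cdots Z_{j-1}Y_j$. Every $U\in G$ acts as $Uc_\mu U^\dagger=\sum_\nu (R_U)_{\nu\mu}c_\nu$ with $R_U\in SO(2n)$. Products of $\kappa$ distinct Majoranas span a $G$-module $\BC_\kappa$ of dimension $\binom{2n}{\kappa}$.

We train in the standard way. The initial angles are independent and uniform in $[0,2\pi)$, and the update is
\begin{equation}\label{eq:update}
\thv_{i+1}=\thv_i+\eta\,\widehat{\nabla}_i+\sigma\,\bm{\xi}_i\,.
\end{equation}
Here $\widehat{\nabla}_i$ is the parameter-shift estimate of the gradient at $\thv_i$, with $N_s$ shots per circuit, and the $\bm{\xi}_i$ are independent standard Gaussian vectors. The output is chosen uniformly from $\thv_0,\dots,\thv_{K-1}$.

To describe the competing strategies, we define an \textit{$(r,t,Q)$-protocol} as one that consumes at most $Q$ copies of $\rho$ in $r$ rounds. In each round it divides fresh copies into groups of at most $t$ and applies an arbitrary POVM to each group. The POVMs may depend on randomness and on the outcomes of earlier rounds. After unlimited classical computation, the protocol outputs a circuit $U\in G$. Classical shadows followed by any surrogate have $r=t=1$, and Bell sampling has $r=1$, $t=2$. Some restriction on $r$ and $t$ is unavoidable, since otherwise the data collection could run Eq.~\eqref{eq:update} itself.

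\textit{Results.} Our model is a magnetization echo. One spin, at a uniformly random position, is prepared in $|+\rangle$ while the others are maximally mixed. An unknown evolution $W\in G$ then acts, and the circuit must recover the magnetization. That is,
\begin{equation}\label{eq:model}
\rho_W=\frac1n\sum_{j=1}^n W\,\frac{\id+X_j}{2^n}\,W^\dagger\,,\qquad O=\sum_{j=1}^nX_j\,.
\end{equation}
We call the $j$-th term \textit{level} $j$. It is associated with the module $\BC_{2j-1}$. All the results below are proved in the Supplemental Information (SI).

\begin{lemma}\label{lem:loss}
Let $n\geq2$, and let $d_j(R)$ be the leading principal minor of $R$ of order $2j-1$. Then
\begin{equation}\label{eq:minors}
\ell_{\thv}(\rho_W,O)=\frac1n\sum_{j=1}^n d_j(R_{U(\thv)}R_W)\in[-1,1]\,,
\end{equation}
and $U=W^\dagger$ attains the value $1$. If the circuit forms a $2$-design over $G$, then
\begin{equation}\label{eq:var}
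\Var_{\thv}[\ell_{\thv}]=\frac1{n^2}\sum_{j=1}^n\binom{2n}{2j-1}^{-1}\geq\frac1{n^3}\,,
\end{equation}
and keeping only the first and last $a<n/2$ levels incurs a mean-square error of at most $\frac1n\binom{2n}{2a+1}^{-1}$.
\end{lemma}

By the usual criteria, the model has no BP and is classically simulable. At random parameters, a constant number of polynomial-size modules reproduces the loss to any fixed inverse-polynomial accuracy. At the optimum, however, these modules supply only a fraction $O(1/n)$ of the loss. Our first theorem shows that training reaches the optimum nonetheless.

\begin{theorem}\label{th:train}
For every $n\geq2$ and $\epsilon\in(0,1)$ there are hyperparameters with $L,K,N_s,\eta^{-1},\sigma^{-1}\leq\poly(n/\epsilon)$ such that, for every $W\in G$, the output $\thv$ of Eq.~\eqref{eq:update} satisfies
\begin{equation}
\E[\ell_{\thv}(\rho_W,O)]\geq1-\epsilon\,.
\end{equation}
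\end{theorem}

Theorem~\ref{th:train} uses no design assumption, warm start or layerwise schedule. To see why it holds, suppose that $d_j=1$. Then $R_UR_W$ is block diagonal, and $d_{j+1}$ reduces to a $2\times2$ minor of the remaining block. A term in an exponentially large module has thus become as easy to optimize as a term in $\BC_2$. The difficulty is that all levels evolve at once and can cancel one another. We handle this by showing that the iterates obey an approximate integration-by-parts identity on $SO(2n)$, and that every distribution obeying it is concentrated near the global optimum.

Our second theorem shows that the feedback cannot be removed.

\begin{theorem}\label{th:lower}
Let $W$ be Haar random in $G$, and let $a\geq1$ and $s\geq20t$ be integers. The circuit output by any $(r,t,Q)$-protocol has expected loss
\begin{equation}\label{eq:lower}
\E[\ell]\leq\frac{2(a+rts)}{n}+Q\,2^{-s/10}\,.
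\end{equation}
This holds even if the protocol is told the first and last $a$ levels of $\rho_W$ exactly.
\end{theorem}

Choosing $a$ and $s$ appropriately gives an exponential separation.

\begin{corollary}\label{cor:exp}
Let $s=\lfloor\epsilon n/(8rt)\rfloor$ and assume $s\geq20t$. Any $(r,t,Q)$-protocol with $\E[\ell]\geq\epsilon$ has $Q\geq\frac\epsilon2\,2^{s/10}$. For constant $r$, $t$ and $\epsilon$, this is $2^{\Omega(n)}$.
\end{corollary}

One might hope that a surrogate could at least evaluate the trained model when handed its parameters. This is also ruled out.

\begin{corollary}\label{cor:predict}
In the setting of Theorem~\ref{th:lower}, assume $b=a+rts<n/2$. Let $\rho'_W$ be obtained from $\rho_W$ by replacing the levels $b<j\leq n-b$ with the maximally mixed state. At $U=W^\dagger$ the loss is $1$ for $\rho_W$ and $2b/n$ for $\rho'_W$. Yet the two joint distributions of $W$ and the measurement outcomes are within total variation distance $Q\,2^{-s/10}$.
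\end{corollary}

For single-copy measurements we can say how much each round of feedback is worth.

\begin{theorem}\label{th:rounds}
For $1\leq r\leq n$, let $Q_r$ be the least $Q$ for which an $(r,1,Q)$-protocol achieves $\E[\ell]\geq3/4$ with $W$ Haar random. Then
\begin{equation}
\frac{(2r)^{n/(8r)}}{\poly(n)}\leq Q_r\leq\poly(n)\,(er)^{4n/r}\,.
\end{equation}
In particular, $Q_r$ is polynomial if and only if $r=\Omega(n)$.
\end{theorem}

\textit{Illustrative examples.} Consider first a surrogate built from classical shadows. The shadows may use Pauli, matchgate or global Haar-random bases, and the surrogate may be any function of the data. By Corollary~\ref{cor:exp}, recovering even one percent of the magnetization takes $2^{\Omega(n)}$ copies. The variational loop recovers $99$ percent with polynomially many.

Next, suppose that the data are collected with a quantum memory. Two-copy measurements remove the exponential cost of several other learning problems~\cite{cchl}, but here the cost remains $2^{\Omega(n)}$. Even one round of joint measurements on $c\sqrt n$ copies at a time, for a small constant $c$, requires $2^{\Omega(\sqrt n)}$ copies.

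Finally, suppose that a Lie algebraic simulation~\cite{goh} is supplied with the exact components of $\rho_W$ in all modules of dimension at most $2^{o(n)}$. This is the case $Q=0$, $a=o(n)$ of Theorem~\ref{th:lower}. Such a simulation is accurate at random parameters by Lemma~\ref{lem:loss}, but the circuit that it trains has true expected loss $o(1)$.

\textit{Discussion and Outlook.} For matchgate circuits acting on quantum data, trainability does not imply that the variational loop can be replaced by an initial phase of few-copy measurements. The reason is that a variance describes random parameters, whereas a successful optimizer ends up at highly atypical ones. In our model, modules with an exponentially small share of the variance provide almost all of the trained loss. What matters for training is how a module looks once the easier ones have been optimized.

Our separation has a definite scope. It concerns copies of an unknown, highly mixed state, and is not a claim of computational hardness. Given a description of $W$, Eq.~\eqref{eq:minors} is easy to evaluate, and Theorem~\ref{th:rounds} shows that $O(n)$ rounds of adaptive measurements suffice. The degree of the polynomial in Theorem~\ref{th:train} is large, and we have not tried to reduce it. It would be valuable to find a similar separation for ground states of local Hamiltonians, and to characterize the pairs $(\rho,O)$ whose modules can be climbed one after another.

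\clearpage
\onecolumngrid

\section*{Supplemental Information for ``Training a Matchgate Circuit on Quantum Data Beyond the Reach of Classical Shadows''}

\section{Preliminaries}

We write $N=2n$, $M=\binom N2$, $[k]=\{1,\dots,k\}$ and $k_j=2j-1$ for $1\leq j\leq n$, and we set $k_0=0$ and $k_{n+1}=N$. The submatrix of $R$ with rows $S$ and columns $S'$ is $R_{S,S'}$. Thus $d_j=\det R_{[k_j],[k_j]}$, and we define
\begin{equation}
F(R)=\sum_{j=1}^nd_j(R)\,.
\end{equation}
Each occurrence of $\poly(n)$ stands for a universal polynomial, independent of all other parameters.

For $v\in\mathbb R^N$ let $c(v)=\sum_\mu v_\mu c_\mu$. We identify an oriented subspace $V$, with oriented orthonormal basis $v_1,\dots,v_k$, with the unit vector $v_1\wedge\dots\wedge v_k$. It defines the Hermitian involution
\begin{equation}
c(V)=(-i)^{\lfloor k/2\rfloor}c(v_1)\cdots c(v_k)\in\BC_k\,.
\end{equation}
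We have $Uc(V)U^\dagger=c(R_UV)$ and $2^{-n}\Tr[c(V)c(V')]=\langle V,V'\rangle$. The last quantity is the determinant of the matrix of overlaps between the two bases, and is zero if the dimensions differ. If $Y\perp V$ and $\dim Y$ is even, then $c(V)$ and $c(Y)$ commute and $c(V\wedge Y)=c(V)c(Y)$.

We take the matrices $E_{\mu\nu}=e_\mu e_\nu^T-e_\nu e_\mu^T$, $\mu<\nu$, as an orthonormal basis of $\mathfrak{so}(N)$. For a smooth function $u$ on $SO(N)$, let
\begin{equation}
D_{\mu\nu}u(R)=\frac{d}{d\phi}u(e^{\phi E_{\mu\nu}}R)\Big|_{\phi=0}\,,\qquad \nabla u=(D_{\mu\nu}u)_{\mu<\nu}\,,\qquad \|u\|_{C^1}=\sup|u|+\sup\|\nabla u\|\,.
\end{equation}
If a minor of $R$ contains exactly one of the rows $\mu,\nu$, then $D_{\mu\nu}$ exchanges that row for the other, up to a sign. Otherwise $D_{\mu\nu}$ annihilates the minor. We say that the pair $(\mu,\nu)$ \textit{cuts} level $j$ if $\mu\leq k_j<\nu$. Then
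\begin{equation}\label{eq:cut}
D_{\mu\nu}^2d_j=-d_j\ \text{ if $(\mu,\nu)$ cuts level $j$}\,,\qquad D_{\mu\nu}d_j=0\ \text{ otherwise}\,.
\end{equation}

\section{Proof of Lemma 1}

Since $Z_i=-ic_{2i-1}c_{2i}$, we have $X_j=c(e_1\wedge\dots\wedge e_{k_j})$. Let $V_j$ be the oriented span of the first $k_j$ columns of $R_W$. Then
\begin{equation}\label{eq:flag}
\rho_W=\frac1n\sum_{j=1}^n\frac{\id+c(V_j)}{2^n}\,,
\end{equation}
and Eq.~\eqref{eq:minors} follows from the trace formula above. Minors of orthogonal matrices lie in $[-1,1]$, and $d_j(\id)=1$.

For a $2$-design over $G$, Theorem 1 of Ref.~\cite{diaz} states that the mean of the loss involves only the components in $\BC_0$ and $\BC_{2n}$, and that
\begin{equation}
\Var_{\thv}[\ell_{\thv}]=\sum_{\kappa=1}^{2n-1}\binom{2n}{\kappa}^{-1}\big[\mathcal P_\kappa(\rho)\mathcal P_\kappa(O)+\mathcal C_\kappa(\rho)\mathcal C_\kappa(O)\big]\,.
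\end{equation}
Here $\mathcal P_\kappa(A)=\Tr[A_\kappa^2]$ and $\mathcal C_\kappa(A)\propto\Tr[Z^{\otimes n}A_\kappa A_{2n-\kappa}]$, with $A_\kappa$ the component of $A$ in $\BC_\kappa$. In our case the mean is zero, and $\mathcal C_\kappa(O)=0$ because $\Tr[Z^{\otimes n}X_iX_j]=0$. For odd $\kappa$ we have $\mathcal P_\kappa(O)=2^n$ and $\mathcal P_\kappa(\rho_W)=2^{-n}n^{-2}$. This proves Eq.~\eqref{eq:var}, where the terms $j=1,n$ give the lower bound. The same formula applied to $\sum_{a<j\leq n-a}X_j$ gives the truncation error. \qed

\section{An integration-by-parts identity for the training dynamics}

The circuit has $P=L(N-1)$ angles. Up to the sign of the angle, each gate acts on the Majoranas as a rotation $G_l=e^{\theta_lE_{\mu,\mu+1}}$. One half of a layer uses all even $\mu$, and the other half all odd $\mu$. Writing $R(\thv)=G_P\cdots G_1R_W$, we have
\begin{equation}
\partial_lR=A_lR\,,\qquad A_l=\pm(G_P\cdots G_{l+1})E_{\mu,\mu+1}(G_P\cdots G_{l+1})^T\,.
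\end{equation}
We regard $A_l$ as a unit vector in $\mathbb R^M$. It does not depend on $\theta_l$. Define the $M\times M$ matrix
\begin{equation}
g(\thv)=\frac MP\sum_{l=1}^PA_lA_l^T\,.
\end{equation}
We first show that $g$ is close to the identity for every distribution of the angles with moderate relative entropy. Let $p_0$ be the uniform distribution on the torus of angles.

\begin{suplemma}\label{sl:iso}
Let $L\geq4$ be a perfect square and let $\KL(p\|p_0)\leq H$. Then
\begin{equation}
\E_p\|g-\id\|\leq\poly(n)\Big(\sqrt{H+1}\,L^{-1/4}+e^{-\sqrt L/\poly(n)}\Big)\,.
\end{equation}
\end{suplemma}

\begin{proof}
Consider an $M\times M$ matrix that is diagonal in the basis $E_{\mu\nu}$, and regard its diagonal $x$ as a function on pairs. Conjugate it by the adjoint action of one gate and average over a uniform angle. The result is again diagonal, and $x$ is replaced by the average of $x$ and its image under the transposition $(\mu,\mu+1)$. Hence a layer acts as two successive orthogonal projections $x\mapsto y\mapsto z$, onto the functions invariant under the even and the odd transpositions.

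Suppose that $x$ sums to zero, so that $y$ does too. Each adjacent transposition moves $y$ by at most $2\|y-z\|$, and any two pairs are connected by at most $2N$ adjacent transpositions. Thus $\|y\|\leq4N\sqrt M\|y-z\|$, and
\begin{equation}\label{eq:gap}
\|z\|^2=\|y\|^2-\|y-z\|^2\leq\Big(1-\frac1{16N^2M}\Big)\|x\|^2\,.
\end{equation}

Number the layers starting from the output. Let $B_i$ be the average of $MA_lA_l^T$ over the gates of layer $i$, so that $g=\frac1L\sum_iB_i$. The matrix $B_i$ depends only on layers $1,\dots,i$ and has norm at most $M$. Put $w=\sqrt L$. For $i>w$, let $\bar B_i$ be the conditional expectation of $B_i$ under $p_0$, given layers $1,\dots,i-w$. This expectation averages over $w-1$ full layers, and the remaining layers only conjugate the result by an orthogonal matrix. Equation~\eqref{eq:gap} therefore gives $\|\bar B_i-\id\|\leq Me^{-w/\poly(n)}$.

Within each residue class of $i$ modulo $w$, the $w-1$ matrices $B_i-\bar B_i$ with $i>w$ are bounded martingale differences. By the Azuma--Hoeffding bound, each entry $\Xi$ of their average satisfies $\E_{p_0}e^{\lambda\Xi}\leq e^{\lambda^2v/2}$ for all real $\lambda$, with $v=O(M^2/w)$. The entropy inequality $\lambda\E_p|\Xi|\leq H+\ln\E_{p_0}e^{\lambda|\Xi|}$ then yields $\E_p|\Xi|\leq\sqrt{2v(H+\ln2)}$. We sum over entries and average over residue classes. The first $w$ layers contribute at most $(M+1)/w$, and the claim follows.
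\end{proof}

The identity in the next lemma would be exact for the Gibbs measure $e^{\beta F}dR$. We do not need to show that the dynamics mixes. It is enough that the relative Fisher information is small on average over time, an idea that we take from Refs.~\cite{vw,bcesz}.

\begin{suplemma}\label{sl:ibp}
For every $\beta\geq1$ there are hyperparameters with $L,K,N_s,\eta^{-1},\sigma^{-1}$ polynomially bounded in $n$ and $\beta$, and independent of $W$, such that the following holds. There is a random $R\in SO(N)$ for which $\E F(R)/n$ is within $1/\beta$ of the expected loss of the output of Eq.~\eqref{eq:update}, and
\begin{equation}\label{eq:ibp}
\big|\E[D_{\mu\nu}u+\beta\,u\,D_{\mu\nu}F]\big|\leq\beta^{-2}\|u\|_{C^1}
\end{equation}
for all smooth $u$ and all $\mu<\nu$.
\end{suplemma}

\begin{proof}
Let $f(\thv)=F(R(\thv))=n\ell_{\thv}$, and let $\pi\propto e^{\beta f}p_0$. For a time step $h\leq1$, set $\eta=\beta nh$ and $\sigma=\sqrt{2h}$. We interpolate the iterates by
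\begin{equation}
d\thv(\tau)=\beta n\widehat\nabla_i\,d\tau+\sqrt2\,d\bm B(\tau)\,,\qquad ih\leq\tau\leq(i+1)h\,,
\end{equation}
with $\bm B$ a Brownian motion, up to time $\tau_*=Kh$. Let $p_\tau$ be the law of $\thv(\tau)$, and define
\begin{equation}
I_\tau=\E\|\nabla_{\thv}\ln(p_\tau/\pi)\|^2\,,\qquad \bm e_\tau=\beta n\widehat\nabla_i-\beta\nabla_{\thv}f(\thv(\tau))\,.
\end{equation}
The density $p_\tau$ solves the Fokker--Planck equation whose drift is the conditional mean of $\beta n\widehat\nabla_i$ given $\thv(\tau)$. Integrating by parts on the torus,
\begin{equation}\label{eq:dkl}
\frac{d}{d\tau}\KL(p_\tau\|\pi)=-I_\tau+\E\langle\nabla_{\thv}\ln(p_\tau/\pi),\bm e_\tau\rangle\leq-\tfrac12I_\tau+\tfrac12\E\|\bm e_\tau\|^2\,.
\end{equation}
The first and second partial derivatives of $f$ are bounded by $n$, and so is the outcome of each shot. Hence $\E\|\bm e_\tau\|^2\leq\poly(n\beta P)(h+1/N_s)$. Suppose that this is at most $1/\tau_*$. Since $|\ln(\pi/p_0)|\leq2\beta n$, integrating Eq.~\eqref{eq:dkl} gives
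\begin{equation}\label{eq:fisher}
\frac1{\tau_*}\int_0^{\tau_*}I_\tau\,d\tau\leq\frac{4\beta n+1}{\tau_*}\,,\qquad \KL(p_\tau\|p_0)\leq4\beta n+1\,.
\end{equation}

Now fix $u$ and $\mu<\nu$, and consider the vector field on the torus with components $Y_l=\frac MP\langle A_l,E_{\mu\nu}\rangle\,u(R(\thv))$. Its norm is at most $M\sup|u|$. Because $\partial_lA_l=0$,
\begin{equation}
\operatorname{div}Y+\beta\,Y\cdot\nabla_{\thv}f=\langle gE_{\mu\nu},\nabla u+\beta u\nabla F\rangle\,.
\end{equation}
Under $p_\tau$, the left side has mean $-\E[Y\cdot\nabla_{\thv}\ln(p_\tau/\pi)]$. It follows that
\begin{equation}
\big|\E_{p_\tau}[D_{\mu\nu}u+\beta uD_{\mu\nu}F]\big|\leq\poly(n)\,\|u\|_{C^1}\Big(\sqrt{I_\tau}+\beta\,\E_{p_\tau}\|g-\id\|\Big)\,.
\end{equation}
Take $R=R(\thv(\tau))$ with $\tau$ uniform in $[0,\tau_*]$. By Eq.~\eqref{eq:fisher} and Supplemental Lemma~\ref{sl:iso}, we can choose $\tau_*$ and $L$ polynomial in $n$ and $\beta$ so that Eq.~\eqref{eq:ibp} holds. This fixes $P$. We then choose $K=\tau_*/h$ and $N_s$ polynomially large, so that $\E\|\bm e_\tau\|^2\leq1/\tau_*$ and so that the expected loss changes by at most $1/\beta$ within one step.
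\end{proof}

\section{Proof of global convergence (Theorem 1)}

Let $T=1/\beta$, and let $R$ satisfy Eq.~\eqref{eq:ibp}. We apply this identity to three kinds of test function. The first shows that no level is appreciably negative. We write $d_j^-=\max(-d_j,0)$.

\begin{suplemma}\label{sl:neg}
For every $j$, $\E\,d_j^-\leq\poly(n)\,T$.
\end{suplemma}

\begin{proof}
Let $D=D_{k_j,k_j+1}$, $d=d_j$ and $d'=Dd$. This pair cuts only level $j$, so $DF=d'$ and $Dd'=-d$. Define
\begin{equation}
x_\pm=\sqrt{d^2+d'^2+T^2}\pm d>0\,,\qquad u=\frac{d'}{x_++2T}\,.
\end{equation}
Then $Dx_+=d'$, $2d=x_+-x_-$ and $d'^2=x_+x_--T^2$. Using $(x_++2T)^{-1}\leq\beta/2$, we find
\begin{equation}
Du+\beta uDF=\frac{-d+d'^2\big[\beta-(x_++2T)^{-1}\big]}{x_++2T}\geq\frac{-d+\beta d'^2/2}{x_++2T}=\frac{(x_++T)(\beta x_--1)}{2(x_++2T)}\geq\frac{\beta x_-}4-\frac12\,.
\end{equation}
Since $\|u\|_{C^1}\leq\poly(n)\beta^2$, Eq.~\eqref{eq:ibp} gives $\beta\,\E x_-\leq\poly(n)$. Finally, $x_-\geq2d_j^-$.
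\end{proof}

The second shows that every level is either nearly zero or nearly aligned. We measure misalignment by
\begin{equation}\label{eq:q}
q_j=k_j-\|R_{[k_j],[k_j]}\|_2^2\geq1-d_j^2\,,
\end{equation}
where $\|\cdot\|_2$ is the Frobenius norm. The inequality is $\sum_i(1-\lambda_i^2)\geq1-\prod_i\lambda_i^2$ for the singular values $\lambda_i\in[0,1]$. Note that $q_0=q_{n+1}=0$.

\begin{suplemma}\label{sl:dich}
For every $j$, $\E[\,|d_j|\,q_j]\leq\poly(n)\,T$.
\end{suplemma}

\begin{proof}
Let $\Pi$ project onto the first $k_j$ coordinates. Put $C=R\Pi R^T$ and $\mathcal D=\sum_{\mu<\nu}C_{\mu\nu}D_{\mu\nu}$. We can write $\sum_{\mu<\nu}C_{\mu\nu}E_{\mu\nu}=C-\Lambda$, where $\Lambda$ is lower triangular with the same diagonal as $C$. Thus $\mathcal D$ moves $R$ in the direction $R\Pi-\Lambda R$. The first term rescales columns. The second rescales rows and adds earlier rows to later ones. Therefore
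\begin{equation}
\mathcal Dd_m=d_m\,q_{jm}\,,\qquad q_{jm}=\min(k_j,k_m)-\|R_{[k_m],[k_j]}\|_2^2\in[0,N]\,,
\end{equation}
with $q_{jj}=q_j$. It follows that $|d_j|q_j\leq\mathcal DF+2N\sum_md_m^-$. Applying Eq.~\eqref{eq:ibp} to $u=C_{\mu\nu}$ and summing over $\mu<\nu$ gives $\E[\mathcal DF]\leq\poly(n)T$. Supplemental Lemma~\ref{sl:neg} bounds the other term.
\end{proof}

The third shows that, in directions that cut only small levels, $R$ cannot stay close to a simple zero of a minor. Call level $m$ \textit{small} if $|d_m|\leq1/4$, and call the pair $(\mu,\nu)$ \textit{free} if every level that it cuts is small. Both properties depend on $R$.

\begin{suplemma}\label{sl:anti}
Let $y$ be any minor of $R$, let $\mu<\nu$, and let $T\leq\delta\leq1$. Then
\begin{equation}
\Pr\big[(\mu,\nu)\text{ is free},\ |y|\leq\delta,\ |D_{\mu\nu}y|>\delta^{1/3}\big]\leq\poly(n)\,\delta^{1/3}\,.
\end{equation}
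\end{suplemma}

\begin{proof}
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Write $D=D_{\mu\nu}$, and let $\omega=\prod_m\chi(d_m)$, with the product over the levels cut by $(\mu,\nu)$. Thus $\omega=1$ when the pair is free. Where $\omega\neq0$, each cut level has $q_m\geq3/4$. By Eq.~\eqref{eq:cut} and Supplemental Lemma~\ref{sl:dich},
\begin{equation}
\E[\omega^2|D^2F|]\leq\tfrac43\sum_m\E[\,|d_m|q_m]\leq\poly(n)\,T\,.
\end{equation}
Let $z=(\E[\omega^2(DF)^2])^{1/2}$. Equation~\eqref{eq:ibp} with $u=\omega^2DF$ gives
\begin{equation}
\beta z^2\leq2\,\E|\omega\,D\omega\,DF|+\E[\omega^2|D^2F|]+\poly(n)T^2\leq\poly(n)(z+T)\,,
\end{equation}
and hence $\beta z\leq\poly(n)$.

Next take $u=\delta\,\omega\tanh(y/\delta)\,Dy$. Since $Dy$ and $D^2y$ are signed minors or zero, we have $|u|\leq\delta\omega$ and $\|u\|_{C^1}\leq\poly(n)$. Moreover, $Du$ differs from $\omega\operatorname{sech}^2(y/\delta)(Dy)^2$ by at most $\poly(n)\delta$. Equation~\eqref{eq:ibp} now gives
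\begin{equation}
\E\big[\omega\operatorname{sech}^2(y/\delta)(Dy)^2\big]\leq\poly(n)\,\delta+\delta\beta z\leq\poly(n)\,\delta\,.
\end{equation}
On the event in the statement, the integrand is at least $\operatorname{sech}^2(1)\,\delta^{2/3}$. Markov's inequality completes the proof.
\end{proof}

We can now prove Theorem~\ref{th:train}. By the three lemmas, Markov's inequality and a union bound, the following hold with probability at least $1-\poly(n)T^{1/18}$.
\begin{enumerate}
\item[(i)] For all $m$, we have $d_m\geq-1/4$ and $|d_m|q_m\leq T^{1/2}/4$.
\item[(ii)] For all $j$ and all pairs, the event of Supplemental Lemma~\ref{sl:anti} occurs neither for $y=d_j$ with $\delta=T^{1/2}$, nor for any $y=D_{\mu'\nu'}d_j$ with $\delta=T^{1/6}$.
\end{enumerate}
By (i) and Eq.~\eqref{eq:q}, a small level has $|d_m|\leq T^{1/2}$. Every other level has $q_m\leq T^{1/2}$ and $d_m\geq1-T^{1/2}$.

Suppose that some level is small. Let $j$ be the first such level, and let $l>j$ be the first later level that is not small, with $l=n+1$ if there is none. Every pair with $k_{j-1}<\mu<\nu\leq k_l$ is then free. Consider the row sets
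\begin{equation}
\mathcal S=\{S:\ [k_{j-1}]\subseteq S\subseteq[k_l],\ |S|=k_j\}\,.
\end{equation}
Since $k_j-k_{j-1}\leq2$, there are at most $N^2$ of them, and each arises from $[k_j]$ by at most two exchanges along free pairs. So $\det R_{S,[k_j]}$ is, up to sign, a derivative of $d_j$ of order at most two along free pairs. By (ii),
\begin{equation}\label{eq:smallminors}
\sum_{S\in\mathcal S}(\det R_{S,[k_j]})^2\leq N^2T^{1/9}\,.
\end{equation}
On the other hand, by the Cauchy--Binet formula, the numbers $(\det R_{S,[k_j]})^2$ form a probability distribution on all sets $S$ of size $k_j$. Under this distribution, row $\mu$ belongs to $S$ with probability $\|R_{\{\mu\},[k_j]}\|_2^2$. The expected number of rows in $[k_{j-1}]$ missing from $S$ is thus at most $q_{j-1}$, and the expected number of rows of $S$ outside $[k_l]$ is at most $q_l$. The left side of Eq.~\eqref{eq:smallminors} is therefore at least $1-q_{j-1}-q_l\geq1-2T^{1/2}$. This is a contradiction once $T\leq(2N)^{-18}$.

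Hence, on the event (i)--(ii), every level has $d_m\geq1-T^{1/2}$. By Supplemental Lemma~\ref{sl:ibp}, the expected loss of the output is at least $1-\poly(n)T^{1/18}$. Choosing $\beta=\poly(n/\epsilon)$ proves the theorem. \qed

\section{Proof of the lower bound (Theorem 2) and its corollaries}

We first show that a fixed measurement barely detects a random Majorana product, even on several copies.

\begin{suplemma}\label{sl:hide}
Let $s\geq20t$, and let $Y$ be a uniformly random oriented subspace of dimension $2s$ inside a fixed subspace of $\mathbb R^N$ of dimension $4s$. On $t$ copies of the system, let $\Gamma_Y$ act as $c(Y)$ on $p\geq1$ of the copies and trivially on the others. Let $C$ be a fixed Hermitian involution that commutes with every $\Gamma_Y$. Then every POVM $\{\Lambda_x\}$ satisfies
\begin{equation}\label{eq:hide}
\E_Y\sum_x2^{-nt}\,\big|\Tr[\Lambda_xC\Gamma_Y]\big|\leq(4/5)^{s/2}\,.
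\end{equation}
\end{suplemma}

\begin{proof}
After a fixed matchgate on each copy, $c(Y)$ acts on the first $2s$ qubits. Then $\Gamma_Y$ acts on a tensor factor $\mathcal K$ of dimension $d=4^{sp}$. Let $\Pi_\pm=(\id\pm C)/2$, so that
\begin{equation}
|\Tr[\Lambda_xC\Gamma_Y]|\leq\sum_\pm|\Tr[\Pi_\pm\Lambda_x\Pi_\pm\Gamma_Y]|\,.
\end{equation}
The operators $2^{-nt}\Pi_\pm\Lambda_x\Pi_\pm$ sum to the maximally mixed state. Reducing them to $\mathcal K$ and diagonalizing, we obtain probabilities $w_i$ and pure states $\psi_i$, independent of $Y$, with $\sum_iw_i\psi_i=\id/d$. By the triangle and Cauchy--Schwarz inequalities, the left side of Eq.~\eqref{eq:hide} is at most $\sqrt\Sigma$, where
\begin{equation}
\Sigma=\E_Y\sum_iw_i\Tr[\psi_i\Gamma_Y]^2=\Tr[\mathcal M\mathcal T]\,,\qquad \mathcal M(A)=\sum_iw_i\Tr[\psi_iA]\,\psi_i\,,\qquad \mathcal T(A)=\E_Y[\Gamma_YA\Gamma_Y]\,.
\end{equation}
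Both superoperators are self-adjoint. The map $\mathcal M$ is positive semidefinite with trace one. Its norm is at most $1/d$, because $\sum_iw_i|\Tr[\psi_iA]|^2\leq\Tr[A^\dagger A]/d$. Thus $\Tr[\mathcal M^2]\leq1/d$. With $Y'$ an independent copy of $Y$,
\begin{equation}
\Tr[\mathcal T^2]=\E\,|\Tr_{\mathcal K}[\Gamma_Y\Gamma_{Y'}]|^2=d^2\,\E\langle Y,Y'\rangle^{2p}\,.
\end{equation}
The variable $\langle Y,Y'\rangle^2$ is the determinant of a matrix-variate beta random variable. It is distributed as a product of independent $\mathrm{Beta}(i/2,s)$ variables with $i=1,\dots,2s$~\cite{muirhead}. Hence
\begin{equation}
\E\langle Y,Y'\rangle^{2p}=\prod_{m=0}^{p-1}\prod_{i=1}^{2s}\frac{i+2m}{i+2m+2s}\leq(2/5)^{2sp}\,.
\end{equation}
Here we used that $\ln\frac{x}{x+2s}$ is concave and increasing, and that the average of $i+2m$ over $i$ is at most $s+2t\leq4s/3$. We conclude that $\Sigma^2\leq\Tr[\mathcal M^2]\Tr[\mathcal T^2]\leq(4/5)^{2sp}$.
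\end{proof}

We now reveal the levels round by round, as is common in lower bounds on adaptivity~\cite{bs}. Set $a_i=a+its$. We may assume $a_r<n/2$, since otherwise Eq.~\eqref{eq:lower} is trivial. Call level $j$ \textit{hidden in round $i$} if $a_i<j\leq n-a_i$. In the \textit{ideal experiment}, the copies supplied in round $i$ are given by Eq.~\eqref{eq:flag} with $c(V_j)$ set to zero for every hidden $j$. In that experiment, everything that the protocol knows before round $i$ depends on $W$ only through
\begin{equation}\label{eq:known}
V_j\quad\text{with}\quad j\leq a_{i-1}\ \text{ or }\ j\geq n+1-a_{i-1}\,.
\end{equation}

Consider one group in round $i$. Without loss of generality it has exactly $t$ copies, as extra ones can be ignored. The difference between its real and ideal states is an average, over the levels of the copies, of sums of at most $2^t$ terms. Each term is $2^{-nt}$ times a tensor product of identities and operators $c(V_j)$, and contains at least one hidden level $j_*$.

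Fix such a term. Let $J$ consist of its levels together with $a_{i-1}$ and $n+1-a_{i-1}$. Both of these endpoints are farther than $ts$ from $j_*$, and the term has at most $t$ levels. So $J$ contains consecutive elements $j_1<j_2$ and consecutive elements $j_3<j_4$ such that
\begin{equation}
a_{i-1}\leq j_1<j_2\leq j_*\leq j_3<j_4\leq n+1-a_{i-1}\,,\qquad j_2-j_1\geq s\,,\qquad j_4-j_3\geq s\,.
\end{equation}
Multiply $R_W$ on the right by an independent Haar-random rotation of the $4s$ columns
\begin{equation}
k_{j_1}+1,\dots,k_{j_1}+2s\qquad\text{and}\qquad k_{j_3}+1,\dots,k_{j_3}+2s\,.
\end{equation}
This fixes the oriented subspaces $V_j$ with $j\leq j_1$ or $j\geq j_4$, which include those in Eq.~\eqref{eq:known}. It therefore preserves the conditional distribution of $R_W$ given the ideal history. For $j_2\leq j\leq j_3$ it produces $V_j=V_j'\wedge Y$. Here $V'_j$ is fixed and orthogonal to the $4s$ columns, while $Y$ is uniformly random in their span and is the same for all these $j$. The term thus has the form $2^{-nt}C\Gamma_Y$, and Supplemental Lemma~\ref{sl:hide} applies to it.

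Given the ideal history, the expected total variation distance between the real and ideal outcomes of the group is consequently at most $\frac12\,2^t(4/5)^{s/2}\leq\frac12\,2^{-s/10}$. Couple the two experiments, with the same $W$, so that they agree until the first discrepancy between outcomes. There are at most $Q$ groups, so a discrepancy occurs with probability at most
\begin{equation}\label{eq:tv}
\tfrac12\,Q\,2^{-s/10}\,.
\end{equation}

It remains to bound the loss in the ideal experiment. Let $j$ be hidden in round $r$. Changing the signs of columns $k_j$ and $k_j+1$ of $R_W$ reverses the orientation of $V_j$ and fixes all other levels. This preserves the joint law of $R_W$ and the output $U$, so $\E\,d_j(R_UR_W)=0$. The other $2a_r$ levels contribute at most $2a_r/n$ to the loss. Since the loss lies in $[-1,1]$, Eq.~\eqref{eq:tv} proves Theorem~\ref{th:lower}. \qed

For Corollary~\ref{cor:exp}, take $a=\lfloor\epsilon n/8\rfloor$, so that the first term of Eq.~\eqref{eq:lower} is at most $\epsilon/2$. For Corollary~\ref{cor:predict}, note that $\rho'_W$ also differs from the ideal state of round $i$ only in levels hidden in that round. Equation~\eqref{eq:tv} therefore holds for both $\rho_W$ and $\rho'_W$, with the same ideal experiment, and the triangle inequality gives the claim. \qed

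\section{Proof of the trade-off between rounds and copies (Theorem 3)}

\subsection{Lower bound}

For one copy we can improve Supplemental Lemma~\ref{sl:hide} by randomizing over all the unknown columns. Bounds of the following type are known through the commutation index of Majorana monomials~\cite{ackk}. We include a short proof that covers every even degree.

\begin{suplemma}\label{sl:single}
Let $0<k<m$, and let $Y$ be a uniformly random oriented subspace of $\mathbb R^{2m}$ of dimension $2k$. Every $m$-qubit state $\varrho$ satisfies $\E_Y\Tr[\varrho\,c(Y)]^2\leq(m+1)\binom mk^{-1}$.
\end{suplemma}

\begin{proof}
Let $\alpha_k=\sum_{|S|=2k}\Tr[\varrho\,c(e_S)]^2$, where $e_S$ is the coordinate subspace indexed by $S$. The law of $Y$ is invariant under permutations and sign changes of the coordinates, so the expectation equals $\alpha_k/\binom{2m}{2k}$.

We may assume that $\varrho$ commutes with the parity operator. Take $\varrho\otimes\varrho$ on $2m$ qubits, and let $c_\mu$ and $c'_\mu$ be the Majoranas of the two halves. For $z>0$, each factor $\id+\sqrt z\,c_\mu c'_\mu$ is $\sqrt{1+z}$ times a unitary. Expanding their product gives
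\begin{equation}
\sum_{l=0}^m\alpha_lz^l=\Tr\Big[(\varrho\otimes\varrho)\prod_{\mu=1}^{2m}(\id+\sqrt z\,c_\mu c'_\mu)\Big]\leq(1+z)^m\,.
\end{equation}
With $z=k/(m-k)$ we obtain $\alpha_k\leq m^mk^{-k}(m-k)^{-(m-k)}\leq(m+1)\binom mk$. Finally, $\binom{2m}{2k}\geq\binom mk^2$.
\end{proof}

Let $s=\lfloor(n/4-1)/r\rfloor$. If $s<1$, then $(2r)^{n/(8r)}\leq2n$ and the bound is trivial. Otherwise, use the ideal experiment of the previous section with $t=1$ and $a_i=1+is\leq n/4$.

Condition on the subspaces in Eq.~\eqref{eq:known}, and put $m=n+1-2a_{i-1}$, so that $n/2\leq m\leq n-1$. A level hidden in round $i$ has the form $V_j=V_{a_{i-1}}\wedge Y$. Here $Y$ is uniformly random of dimension $2k$ in a fixed space of dimension $2m$, with $s<k<m-s$. We remove the factor $C=c(V_{a_{i-1}})$ as in the proof of Supplemental Lemma~\ref{sl:hide}, and apply Supplemental Lemma~\ref{sl:single} to each $\psi_i$. Since $\binom mk\geq(m/s)^s\geq(2r)^s$, the right side of Eq.~\eqref{eq:hide} is replaced by $\sqrt n\,(2r)^{-s/2}$. For each level there is now only one term, and the same coupling gives
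\begin{equation}
\E[\ell]\leq\tfrac12+Q\sqrt n\,(2r)^{-s/2}\,.
\end{equation}
Using $s\geq n/(4r)-2$, we find that $\E[\ell]\geq3/4$ requires $Q\geq(2r)^{n/(8r)}/(8n^{3/2})$.

\subsection{Upper bound}

We construct nested oriented subspaces $\widehat V_j$ of dimension $k_j$, advancing by $s=\lceil n/r\rceil$ levels per round. We start from the trivial subspace $\widehat V_0=V_0$, for which $\langle\widehat V_0,V_0\rangle=1$.

Suppose that a round begins with $\widehat V_j$. Choose an orthonormal basis of its orthogonal complement, and let $Y_S$ be the corresponding coordinate subspaces. For $j<l\leq\min(j+s,n)$ and $|S|=k_l-k_j$, measure $c(\widehat V_j\wedge Y_S)$, whose mean is $\frac1n\langle\widehat V_j\wedge Y_S,V_l\rangle$. There are at most $B=(er)^{2s}$ such observables. Set $\delta=1/(20n)$. By Hoeffding's inequality, $\poly(n)B^2$ copies in total suffice to estimate all these overlaps, in all rounds, within $\delta/\sqrt B$ with probability at least $0.99$. By Cauchy--Schwarz, we then know $\langle\widehat V,V_l\rangle$ within $\delta$ for every $\widehat V\supset\widehat V_j$ of dimension $k_l$. For successive $l$, choose $\widehat V_l\supset\widehat V_{l-1}$ to maximize the estimated overlap.

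To bound the error, write $V_l=V_{l-1}\wedge Y$ with $Y\perp V_{l-1}$. The matrix of overlaps is block triangular, so $\langle\widehat V_{l-1}\wedge Y,V_l\rangle=\langle\widehat V_{l-1},V_{l-1}\rangle$. The vector $\widehat V_{l-1}\wedge Y$ has norm at most one. If this overlap is positive, normalizing the vector gives an admissible choice of $\widehat V_l$ whose overlap is at least as large. The choice based on the estimates loses at most $2\delta$. By induction, $\langle\widehat V_l,V_l\rangle\geq1-2l\delta\geq0.9$ for all $l$.

Finally, output a matchgate $U$ with $R_U\widehat V_l=e_1\wedge\dots\wedge e_{k_l}$ for all $l$. Such a $U$ exists because $k_n<N$. Its expected loss is at least $0.99\cdot0.9-0.01>3/4$, and the protocol uses $\poly(n)B^2\leq\poly(n)(er)^{4n/r}$ copies. This completes the proof of Theorem~\ref{th:rounds}. \qed

\end{document}
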